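# Exact convergence rates of a class of smoothing Newton-type methods for the second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Tang solve the second-order cone complementarity problem (SOCCP) by a smoothing Newton-type method whose regularization is $\mu^t$, $t\in(0,1/2]$, and whose line search test is quadratic in the step size. We determine how these two exponents govern its speed. Let the problem be monotone and solvable, with $F(0)\neq0$. Then the following hold from every starting point. (i) The convergence is never superlinear. (ii) For $t<1/2$, the iterates converge to the least-norm solution, and their distance to the solution set is eventually at least $ck^{-3t/(1-2t)}$. (iii) This order is exact if the least-norm solution is strictly complementary, a local error bound holds and the data are sufficiently smooth. If the solution is also unique, then $t=1/2$ gives linear convergence. (iv) For $t<1/2$ and under the same regularity, the Armijo test with a small constant gives the exact order $k^{-2t/(1-2t)}$. The quadratic test is therefore faster by a power of $k$.

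**Keywords:** second-order cone complementarity problem; smoothing Newton-type method; line search; least-norm solution; exact convergence rate

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$, where $\mathcal K^{m}=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:x_1\ge\|\bar x\|\}$. The second-order cone complementarity problem (SOCCP) asks for a pair $w=(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$

We always assume that $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and monotone, and that the set $\mathcal S$ of solution pairs is nonempty.

Smoothing Newton methods of the kind introduced by Qi, Sun and Zhou [9] treat the smoothing parameter $\mu$ as an unknown and keep it above a multiple of the merit function. They converge quadratically under nonsingularity and strong semismoothness. For monotone linear complementarity problems, a variant does so even at nonisolated strictly complementary solutions [6]. Sun [10] and Huang, Hu and Han [5] obtained global convergence for monotone problems without assuming a bounded solution set. For symmetric cone programs, a path-following variant has polynomial complexity under the Slater condition [3].

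Dong and Tang [4] replaced the regularization $\mu$ in the smoothing function of Chi and Liu [2] by $\mu^t$, $t\in(0,1/2]$, and proved that the iterates are bounded whenever $\mathcal S\ne\emptyset$. Their line search accepts a step $\alpha$ if the merit function falls by the factor $1-\sigma\alpha^2$. Such quadratic tests are familiar from derivative-free methods [7]. Their local quadratic convergence theorem [4, Theorem 5.4] assumes semismoothness at the limit. That assumption never holds for this smoothing function (Remark 3.1), so the rate of the method is unknown.

We ask what the rate is, and whether it depends on the square in $1-\sigma\alpha^2$. To answer both questions, we use the test $1-\sigma\alpha^p$ with $p\in[1,2]$, taking $\sigma$ small when $p=1$. The case $p=2$ is the method of [4], and $p=1$ is the Armijo rule. For $t<1/2$, put

$$\beta:=\frac{4-2/p}{1-2t}.\tag{1.2}$$

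Suppose that $F(0)\ne0$, that is, the origin does not solve (1.1). We prove the following.

(i) For $t<1/2$, the iterates $w^k$ converge to the least-norm solution, and $\operatorname{dist}(w^k,\mathcal S)\ge ck^{-t\beta}$ for all large $k$.

(ii) For $t=1/2$, the convergence is never superlinear.

(iii) For $t<1/2$, under strict complementarity, a local error bound and additional smoothness (Assumption 5.1), the distance has the exact order $k^{-t\beta}$. The step sizes have the exact order $k^{-1/p}$.

(iv) For $t=1/2$, under the same assumption and uniqueness of the solution, the convergence is linear.

These statements apply to every run on every problem satisfying their hypotheses. In particular, (iii) shows that the power in a sufficient decrease test can change the convergence exponent of a Newton method.

The closest results that we know concern degenerate problems. Monteiro and Wright [8] excluded superlinear convergence for a class of interior-point methods when strict complementarity fails. Wu, Wang and Hu [11] found two-sided polynomial rates for a regularized Newton method on a one-dimensional family with vanishing curvature. The slowdown studied here occurs even for strongly monotone affine problems with a strictly complementary solution. Least-norm selection by regularization is classical [1] and has been used in path-following methods [12]. Our contribution is the rates.

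Sections 2 and 3 contain the basic estimates, and Section 4 states the methods. The rates are proved in Section 5 and illustrated in Section 6. Section 7 concludes.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the starting point, but not on $k$ or on a trial step size. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Euclidean Jordan algebras

On one block, put $a\circ b=(\langle a,b\rangle,\,a_1\bar b+b_1\bar a)$ and $\det a=a_1^2-\|\bar a\|^2$. The identity is $(1,0,\dots,0)$. On $\mathbb R^n$, the product, the identity $\mathbf e$ and the square root are taken block by block. The square root is smooth on $\operatorname{int}\mathcal K$. If $a,b\in\mathcal K$, then $\langle a,b\rangle\ge0$, and equality implies $a\circ b=0$.

We need an elementary inequality of a type familiar from interior-point theory.

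**Lemma 2.1.** *Let $a,b,a',b'\in\operatorname{int}\mathcal K$ satisfy $a\circ b=\mu\mathbf e$ and $a'\circ b'=\mu'\mathbf e$. Then $\langle a,b\rangle=r\mu$ and*

$$\langle a-a',b-b'\rangle\le r\big(\sqrt\mu-\sqrt{\mu'}\big)^2.$$

*Proof.* It suffices to treat one block. There $\langle a,b\rangle=\mu$, and $b=\mu a^{-1}$ gives $\det a\det b=\mu^2$. Also,

$$\langle a,b'\rangle\ge a_1b_1'-\|\bar a\|\|\bar b'\|\ge\sqrt{\det a\det b'},$$

and likewise for $\langle a',b\rangle$. Hence $\langle a,b'\rangle\langle a',b\rangle\ge\mu\mu'$, so $\langle a,b'\rangle+\langle a',b\rangle\ge2\sqrt{\mu\mu'}$. □

## 3. Reformulation of the SOCCP

Fix $t\in(0,1/2]$. Write $z=(\mu,w)$ and $\varepsilon=\mu^t$. The smoothing function of [4] and the associated residual are

$$\phi(z)=(1+\varepsilon)(x+y)-\sqrt{(1-\varepsilon)^2(x-y)^2+4\mu\mathbf e},\tag{3.1}$$

$$R(z)=\big(y-F(x),\ \phi(z)\big).\tag{3.2}$$

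The zeros of $R(0,\cdot)$ are the points of $\mathcal S$.

Put $u=x+\varepsilon y$ and $v=y+\varepsilon x$. By [4, Lemma 5.1], for $\mu>0$ the vectors $\hat u=u-\phi/2$ and $\hat v=v-\phi/2$ satisfy

$$\hat u,\hat v\in\operatorname{int}\mathcal K,\qquad \hat u\circ\hat v=\mu\mathbf e.\tag{3.3}$$

Our lower bounds come from the scalar function

$$Q(z):=\langle u,v\rangle-r\mu=(1+\varepsilon^2)\langle x,y\rangle+\varepsilon\|w\|^2-r\mu.\tag{3.4}$$

Since $\langle\hat u,\hat v\rangle=r\mu$, we also have

$$Q=\tfrac12\langle\phi,u+v\rangle-\tfrac14\|\phi\|^2.\tag{3.5}$$

Thus $|Q|\le C\|\phi\|$ on bounded sets.

**Remark 3.1.** Let $\bar w\in\mathcal S$. If $\bar w\ne0$, then (3.4) and (3.5) give $\|\phi(\mu,\bar w)\|\ge c\mu^t$ for small $\mu$. If $\bar w=0$, then $\phi(\mu,\bar w)=-2\sqrt\mu\,\mathbf e$. In both cases $\phi$ is not locally Lipschitz at $(0,\bar w)$, and hence not semismooth there.

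The next lemma is standard.

**Lemma 3.1.** *The set $\mathcal S$ is closed and convex. Its least-norm element $w^*=(x^*,y^*)$ is nonzero if and only if $F(0)\ne0$.*

*Proof.* Only convexity needs an argument. For $w^1,w^2\in\mathcal S$,

$$0\le\langle x^1-x^2,y^1-y^2\rangle=-\langle x^1,y^2\rangle-\langle x^2,y^1\rangle\le0.$$

So every $(x,y)$ on the segment joining them is a complementary pair in $\mathcal K\times\mathcal K$. For each $x'\in\mathbb R^n$, the function $\langle x-x',y-F(x')\rangle$ is affine along this segment, hence nonnegative on it. Letting $x'$ tend to $x$ from every direction gives $y=F(x)$. □

Below, a dot denotes the derivative along a direction $(-\theta\mu,\Delta w)$.

**Lemma 3.2.** *Let $w$ range over a bounded set, and let $0<\varepsilon\le1/2$ and $|\theta|\le1$. Then, for every $\Delta w$,*

$$\max\Big\{\langle\dot u,\dot v\rangle,\ \tfrac12\varepsilon\|\Delta w\|^2-t\varepsilon\theta\langle w,\Delta w\rangle\Big\}\le C\|\dot R\|\big(\|\Delta w\|+|\theta|\big)+C\varepsilon^2\theta^2.\tag{3.6}$$

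*In particular, the case $\theta=0$ gives*

$$\varepsilon\|d\|\le C\|R_w'(z)d\|\qquad(d\in\mathbb R^{2n}).\tag{3.7}$$

*Proof.* Put $\xi=(\xi_x,\xi_y)=\Delta w-t\theta w$. Then $\dot u=\Delta x+\varepsilon\xi_y$ and $\dot v=\Delta y+\varepsilon\xi_x$. Applying Lemma 2.1 to (3.3) at two nearby points and passing to the limit gives

$$\langle\dot u-\dot\phi/2,\ \dot v-\dot\phi/2\rangle\le r\theta^2\mu/4.$$

Since $\mu\le\varepsilon^2$, this proves the bound on $\langle\dot u,\dot v\rangle$. Next,

$$\langle\dot u,\dot v\rangle=\langle\Delta x,\Delta y\rangle+\varepsilon\|\Delta w\|^2-t\varepsilon\theta\langle w,\Delta w\rangle+\varepsilon^2\langle\xi_x,\xi_y\rangle.$$

Monotonicity gives $\langle\Delta x,\Delta y\rangle\ge\langle\Delta x,\Delta y-F'(x)\Delta x\rangle\ge-\|\dot R\|\|\Delta w\|$. Moreover, $|\langle\xi_x,\xi_y\rangle|\le\|\Delta w\|^2+C\theta^2$. The second bound follows. □

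## 4. The class of smoothing Newton-type methods

As in [4], let $h:\mathbb R\to\mathbb R$ be continuously differentiable, with no zero other than $0$. Assume that, for some $\eta_1,\eta_2\ge0$,

$$\mu\le h(\mu)\le\mu h'(\mu),\qquad h'(\mu)\le\eta_1h(\mu)+\eta_2\qquad(\mu>0).$$

Examples are $h(\mu)=\mu$ and $h(\mu)=\exp(\mu)-1$. These conditions give $h(0)=0$ and $h'(0)\ge1$. Hence $\chi(\mu):=h(\mu)/(\mu h'(\mu))$ lies in $(0,1]$ and tends to $1$ as $\mu\downarrow0$. Put

$$H(z)=(h(\mu),R(z)),\qquad f(z)=\|H(z)\|^2.$$

**Algorithm 4.1.**

**Step 0:** Choose $p\in[1,2]$, $\delta,\sigma,\gamma\in(0,1)$ and $z^0=(\mu_0,w^0)$ with $\gamma\le\mu_0$ and $\gamma(\eta_1+\eta_2)<1$. If $p=1$, require also $\sigma\le t/64$ and $\sigma<2[1-\gamma(\eta_1+\eta_2)]$. Set $k=0$.

**Step 1:** With $\zeta_k=\gamma\min\{1,f(z^k)\}$, solve

$$H'(z^k)\Delta z^k=-H(z^k)+\zeta_kh'(\mu_k)(1,0,\dots,0).\tag{4.1}$$

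**Step 2:** Let $\alpha_k$ be the largest $a\in\{1,\delta,\delta^2,\dots\}$ such that

$$f(z^k+a\Delta z^k)\le(1-\sigma a^p)f(z^k).\tag{4.2}$$

**Step 3:** Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ and return to Step 1.

For $p=2$ this is [4, Algorithm 4.1]. We write $H_k=H(z^k)$ and $f_k=f(z^k)$.

**Theorem 4.1** (Dong and Tang). *The algorithm generates an infinite bounded sequence with $\mu_k\ge\zeta_k>0$ and $f_k\to0$.*

*Proof.* For $p=2$, this is [4, Theorems 4.1, 5.1, 5.2 and Lemma 5.2]. We indicate why $p<2$ is also covered.

The matrix $H'(z)$ is nonsingular for $\mu>0$, and $f'(z^k)\Delta z^k\le-2[1-\gamma(\eta_1+\eta_2)]f_k$ by [4, Theorem 3.3 and (4.7)]. So Step 2 terminates. The proofs in [4] of $\mu_k\ge\zeta_k>0$ and of boundedness use the line search only through $0<\alpha_k\le1$ and $f_{k+1}\le f_k$.

If $\inf f_k>0$, the iterates stay in a compact subset of $\{\mu>0\}$ and the directions are bounded. Uniform continuity of $f'$ then gives $\inf\alpha_k>0$, which contradicts (4.2). □

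In particular, every accumulation point of $\{w^k\}$ lies in $\mathcal S$. From now on $k$ is large, so that $\zeta_k=\gamma f_k$. We often omit the index $k$ and use the subscript $+$ for $k+1$. Define

$$\kappa=\frac{\gamma f}{\mu},\qquad\omega=1-\kappa,\qquad\theta=\chi(\mu)-\kappa,\qquad s=\alpha\theta,\qquad\tau=1-\frac{f_+}{f}.\tag{4.3}$$

Then $0<\kappa\le1$, $-o(1)\le\theta\le\omega<1$ and $\tau\ge\sigma\alpha^p$. By (4.1),

$$\begin{gathered}\Delta\mu=-\theta\mu,\qquad\dot R=-R,\qquad\mu_+=(1-s)\mu,\\ \kappa_+=\kappa\,\frac{1-\tau}{1-s},\qquad\mu\le\|H\|=\sqrt{\kappa\mu/\gamma}.\end{gathered}\tag{4.4}$$

**Lemma 4.1.** (a) *We have $\sum_k\alpha_k=\infty$.*

(b) *For large $k$,*

$$\omega_+\ge\tau+(1-\tau)\frac{(1-\alpha)\omega}{1-\alpha\omega}.\tag{4.5}$$

*In particular, $\omega_+\ge\sigma\alpha^p$ and $\omega_+\ge\sigma\omega/4$.*

(c) *If real numbers $\Lambda_k$ satisfy $\Lambda_+\ge(1-\alpha)\Lambda+c\alpha\|H\|$ for large $k$, then they are eventually positive.*

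*Proof.* Part (a) follows from $\mu_+\ge(1-\alpha)\mu$ and $0<\mu_k\to0$.

Inequality (4.5) follows from (4.4) and $s\le\alpha\omega$. Its right side is at least $\max\{\tau,(1-\alpha)\omega\}$. Considering $\alpha\le1/2$ and $\alpha>1/2$ separately completes (b).

In (c), once a late term is nonnegative, all later terms are positive. If all late terms were negative, then $(1-\alpha)\mu\le\mu_+\le2\mu$ and $\|H\|\ge\mu$ would give $\Lambda_+/\mu_+\ge\Lambda/\mu+c\alpha/2$. This contradicts (a). □

## 5. Convergence analysis

### 5.1. Lower bounds without regularity assumptions

Let $\mathcal X=\{x:(x,F(x))\in\mathcal S\}$.

**Theorem 5.1.** *Let $t<1/2$. Then $w^k\to w^*$. If $F(0)\ne0$, then $\operatorname{dist}(x^k,\mathcal X)\ge c\varepsilon_k$ for large $k$.*

*Proof.* By (4.4), $\|H\|=o(\varepsilon)$. By (3.3),

$$r\mu\ge\langle\hat u-x^*,\hat v-y^*\rangle=\langle x-x^*,y-y^*\rangle+\varepsilon\langle w-w^*,w\rangle+O(\varepsilon^2+\|H\|).$$

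Monotonicity gives $\langle x-x^*,y-y^*\rangle\ge-C\|H\|$. Hence $\limsup\langle w^k-w^*,w^k\rangle\le0$. Every accumulation point is therefore a solution of norm at most $\|w^*\|$, and so equals $w^*$.

Now (3.4) and $|Q|\le C\|H\|$ give

$$\langle x^k,F(x^k)\rangle=-\varepsilon_k\|w^*\|^2+o(\varepsilon_k).$$

The function $\langle x,F(x)\rangle$ is locally Lipschitz and vanishes on $\mathcal X$. This proves the second claim. □

The Newton equation replaces $\mu^t$ by its tangent. The relative error of this replacement is

$$g(s):=1-ts-(1-s)^t,\qquad\text{where } g(s)\asymp s^2\ \text{ on }[-1,1].\tag{5.1}$$

The next lemma shows that neither the nonlinearity of $F$ nor that of the cone can cancel this error.

**Lemma 5.1.** *If $F(0)\ne0$, then for large $k$,*

$$Q(z^{k+1})\le Q(z^k)+C\alpha_k\|H_k\|-c\,\varepsilon_ks_k^2.\tag{5.2}$$

*Proof.* Since $\|\dot R\|=\|R\|\le C\varepsilon$, inequality (3.6) shows that $\Delta w$ is bounded. Put $M=\|H\|+\varepsilon^2\theta^2$. Differentiating (3.5) and using (3.6) again, we get

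$$|\dot Q|\le C\|H\|,\qquad\langle\dot u,\dot v\rangle\le CM,\qquad-t\varepsilon\theta\langle w,\Delta w\rangle\le CM-\tfrac12\varepsilon\|\Delta w\|^2.\tag{5.3}$$

Let $m=(1-(1-s)^t)/s$, with $m=t$ if $s=0$. Then $\varepsilon_+=(1-sm)\varepsilon$ and $g(s)=s(m-t)$. With $d=(d_x,d_y)=g(s)w+\alpha sm\Delta w$, we have exactly

$$u_+=u+\alpha\dot u-\varepsilon d_y,\qquad v_+=v+\alpha\dot v-\varepsilon d_x.$$

Consequently,

$$Q_+=Q+\alpha\dot Q+\alpha^2\langle\dot u,\dot v\rangle-\varepsilon\langle d,w+\alpha\Delta w\rangle+O(\varepsilon^2\|d\|).$$

Here $\|d\|\le C(s^2+\alpha^2\|\Delta w\|^2)$ and

$$\langle d,w+\alpha\Delta w\rangle=g(s)\|w\|^2+\alpha^2(2m-t)\theta\langle w,\Delta w\rangle+\alpha^2sm\|\Delta w\|^2.$$

Since $-o(1)\le s<1$, we have $t-o(1)\le m\le1$. Thus $t/2\le2m-t\le2$ and $sm\ge-o(1)$. Inserting (5.3) gives

$$Q_+\le Q+C\alpha\|H\|+C\varepsilon^2s^2-\varepsilon g(s)\|w\|^2-\big(\tfrac14-o(1)\big)\varepsilon\alpha^2\|\Delta w\|^2.$$

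As $\liminf\|w^k\|\ge\|w^*\|>0$, (5.2) follows from (5.1). □

Since $|Q|\le C\|H\|$ and $\|H_k\|$ decreases, (5.2) implies

$$\varepsilon s^2\le C\|H\|.\tag{5.4}$$

**Theorem 5.2.** *Suppose that $F(0)\ne0$.*

(a) *If $t<1/2$, then for all large $k$,*

$$\mu_k\ge ck^{-\beta},\qquad\operatorname{dist}(w^k,\mathcal S)\ge\operatorname{dist}(x^k,\mathcal X)\ge ck^{-t\beta}.$$

(b) *If $t=1/2$, then $\|H_k\|\ge\mu_k\ge cq^k$ for some $q\in(0,1)$. Moreover, there is no $\bar w$ with $\|w^k-\bar w\|^{1/k}\to0$.*

*Proof.* (a) By (4.2), $\|H_{k+1}\|^p\le(1-\sigma\alpha_k^p/2)\|H_k\|^p$. Hence

$$\sum_{k\ge j}(\alpha_k\|H_k\|)^p\le2\|H_j\|^p/\sigma.$$

Summing (5.2) and applying Hölder's inequality gives, for large $j$ and every $N\ge1$,

$$\sum_{k=j}^{j+N-1}\varepsilon_ks_k^2\le CN^{1-1/p}\|H_j\|\le CN^{1-1/p}\sqrt{\mu_j}.$$

Let $N=N(j)$ be the least positive integer with $\mu_{j+N}\le\mu_j/2$. In the sum, $\varepsilon_k\ge\varepsilon_j/2$. Also, $\prod(1-s_k)\le1/2$ forces $\sum|s_k|\ge1/2$, so that $\sum s_k^2\ge1/(4N)$. Therefore $N^{2-1/p}\ge c\mu_j^{t-1/2}$, that is,

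$$N(j)\ge c\mu_j^{-1/\beta}.$$

Given a large $k$, let $j<k$ be the last index with $\mu_j\ge2\mu_k$. Then $j\to\infty$ as $k\to\infty$, so $N(j)\ge2$ and $\mu_j<2\mu_{j+1}<4\mu_k$. Hence $k\ge N(j)\ge c\mu_k^{-1/\beta}$. Theorem 5.1 now gives the distance bound.

(b) If $s\ge1/2$, then (5.4) gives $\kappa\ge c$, and so $\mu_+\ge(1-\omega)\mu\ge c\mu$. Otherwise $\mu_+\ge\mu/2$. This proves the first claim.

Suppose that $\|w^k-\bar w\|^{1/k}\to0$. Then $0\ne\bar w\in\mathcal S$. By Lemma 4.1(a), $\alpha_k\ge k^{-2}$ for infinitely many $k$. Along these indices, the first claim gives $\|w-\bar w\|+\|\Delta w\|=o(\varepsilon)$. Thus (3.4) yields

$$Q+\dot Q=(1-\theta/2)\varepsilon\|\bar w\|^2+o(\varepsilon).$$

On the other hand, (3.5) and $\dot\phi=-\phi$ yield

$$Q+\dot Q=\tfrac14\|\phi\|^2+\tfrac12\langle\phi,\dot u+\dot v\rangle=O(\varepsilon^2).$$

Since $\theta\le1$, this is a contradiction. □

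**Remark 5.1.** The proof does not use backtracking. It applies to any step sizes in $(0,1]$ that satisfy (4.2) and give $f_k\to0$.

### 5.2. The exact rate for $t<1/2$

We now show that plain backtracking attains the bound of Theorem 5.2(a).

**Assumption 5.1.**

(a) The least-norm solution satisfies $x^*+y^*\in\operatorname{int}\mathcal K$.

(b) There is $C$ with $\operatorname{dist}(w,\mathcal S)\le C\|R(0,w)\|$ for all $w$ near $w^*$.

(c) The map $F$ is $C^3$ near $x^*$, and $h$ is $C^2$ near $0$.

Condition (a) implies $F(0)\neq0$. Given (a), condition (b) holds when $R'_w(0,w^*)$ is nonsingular, but it also allows nonisolated solutions.

Let $G(\varepsilon,\mu,w)$ be the residual (3.2) with $\varepsilon$ and $\mu$ regarded as independent variables, and let $P^*=(0,0,w^*)$. Since $(x^*-y^*)^2=(x^*+y^*)^2\in\operatorname{int}\mathcal K$, the map $G$ is $C^3$ near $P^*$, and

$$G_\varepsilon(P^*)=\big(0,\,2(x^*+y^*)\big)\ne0.$$

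Let $L=\ker G_w(P^*)$. Convexity gives $\mathcal S\subset w^*+L$. By (b), the tangent cone of $\mathcal S$ at $w^*$ is all of $L$. Hence $\mathcal S$ coincides with $w^*+L$ near $w^*$. Put

$$\hat g(s)=\frac{2g(s)}{t(1-t)}=s^2(1+O(|s|)),\qquad b^*=-\frac{t(1-t)}2\big(0,G_\varepsilon(P^*)\big)\in\mathbb R^{1+2n}.$$

For the rest of this subsection, $t<1/2$ and Assumption 5.1 holds. Define

$$\rho=\mu^{1/2-t},\qquad\pi=\rho^{1/(2p-1)}.$$

Then $\|H\|/\varepsilon=\rho\sqrt{\kappa/\gamma}$. Our aim is to prove that $\alpha_k\asymp\pi_k$.

**Lemma 5.2.** *There is a $C^1$ function $b(\mu)$, defined for small $\mu>0$, with $b(\mu)\to b^*$ and $\mu b'(\mu)=O(\varepsilon)$, such that the following holds. For large $k$ and every $a\in(0,1]$ for which $\bar s:=a\theta$ satisfies $|\bar s|\le1/2$,*

$$H(z+a\Delta z)=(1-a)H+\hat g(\bar s)\,\varepsilon\,b(\mu)+O\big(|\bar s|^3\varepsilon^2+a(|\bar s|+\rho)\|H\|\big).\tag{5.5}$$

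*Moreover, $\operatorname{dist}(w^k,\mathcal S)\le C\varepsilon_k$.*

*Proof.* The last claim follows from $w^k\to w^*$, the error bound and $\|R(0,w)\|\le\|H\|+C\varepsilon$. We prove (5.5) in three parts.

*Part 1: a weighted norm.* Split $V\in\mathbb R^{2+2n}$ orthogonally as $V^\parallel+V^\perp$, with $V^\parallel\in\{(0,0)\}\times L$. Put $|V|_\varepsilon=\|V^\parallel\|+\|V^\perp\|/\varepsilon$. Call a point $\Gamma$ near $P^*$ admissible if $\|(\Gamma-P^*)^\perp\|=O(\varepsilon)$. The point $\Gamma_k=(\varepsilon_k,\mu_k,w^k)$ is admissible.

Near $P^*$, the map $G$ vanishes on $P^*+\{(0,0)\}\times L$, and so do its derivatives along that subspace. Hence, at admissible points,

$$\|G'(\Gamma)V\|\le C\varepsilon|V|_\varepsilon,\qquad\|G''(\Gamma)[V,V]\|\le C\varepsilon|V|_\varepsilon^2.\tag{5.6}$$

For $V=(0,0,d)$ we also have

$$\varepsilon|V|_\varepsilon\le C\|G'(\Gamma_k)V\|.\tag{5.7}$$

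Indeed, (3.7) bounds $\varepsilon\|d\|$. Injectivity of $G_w(P^*)$ on $L^\perp$ and (5.6) then give

$$c\|V^\perp\|\le\|G'(\Gamma_k)V^\perp\|\le\|G'(\Gamma_k)V\|+C\varepsilon\|d\|.$$

*Part 2: the path of zeros.* For $\xi\in L$ and $\eta\in L^\perp$, set

$$\Psi(\varepsilon,\vartheta,\xi,\eta)=\varepsilon^{-1}G(\varepsilon,\varepsilon\vartheta,w^*+\xi+\varepsilon\eta).$$

For small $\xi$ the numerator vanishes at $\varepsilon=0$, so $\Psi$ extends across $\varepsilon=0$ as a $C^2$ map.

In these coordinates the iterates have $\vartheta_k=\mu_k^{1-t}$, $\xi_k\to0$, bounded $\eta_k$ and $\Psi\to0$. Thus $\eta_k$ tends to the unique $\eta^*\in L^\perp$ with $G_\varepsilon(P^*)+G_w(P^*)\eta^*=0$. Passing to the limit in (5.7) shows that the derivative of $\Psi$ in $(\xi,\eta)$ is nonsingular at $(0,0,0,\eta^*)$.

The implicit function theorem gives $C^2$ solutions $\bar\xi(\varepsilon,\vartheta)$ and $\bar\eta(\varepsilon,\vartheta)$ of $\Psi=0$. Evaluate them at $(\mu^t,\mu^{1-t})$ and put

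$$P(\mu)=(\varepsilon,\mu,w^*+\bar\xi+\varepsilon\bar\eta),\qquad T(\mu)=\mu P'(\mu),\qquad\psi=\|H\|/\varepsilon\le C\rho.$$

Since $\mu^{1-t}\le\varepsilon$, and since $\|\Psi\|\le\psi$ at the iterate,

$$G'(P)T=0,\qquad\|T\|+\|\mu T'\|\le C\varepsilon,\qquad\|\Gamma_k-P(\mu_k)\|\le C\psi.\tag{5.8}$$

It follows that the function

$$b(\mu)=\Big(0,\ \frac1{2\varepsilon}G''(P)[T,T]-\frac{t(1-t)}2G_\varepsilon(P)\Big)$$

has the stated limit and derivative bound.

*Part 3: the expansion.* For $0\le\lambda\le a$, let

$$\Gamma(\lambda)=\big(\varepsilon(1-\lambda\theta)^t,\ \mu(1-\lambda\theta),\ w+\lambda\Delta w\big),$$

and denote its first component by $\varepsilon(\lambda)$. The first two components of $V=\Gamma'(0)+\theta T$ vanish. By (4.4) and (5.8),

$$G'(\Gamma_k)V=-R+\theta\big(G'(\Gamma_k)-G'(P)\big)T=O(\|H\|).$$

Hence $|V|_\varepsilon\le C\psi$ by (5.7). Also, $\Gamma'(\lambda)=-\theta T+V+O(|\theta\bar s|\varepsilon)$. So $\Gamma(\lambda)$ is admissible and $\|\Gamma(\lambda)-P\|\le C(\psi+|\bar s|\varepsilon)$. Using (5.6) for the term quadratic in $V$, we obtain

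$$(G\circ\Gamma)''(\lambda)=\theta^2G''(P)[T,T]+\varepsilon''(\lambda)G_\varepsilon(P)+O\big(\theta^2|\bar s|\varepsilon^2+(|\theta|+\psi)\|H\|\big).$$

Now apply Taylor's formula, with $\int_0^a(a-\lambda)\varepsilon''(\lambda)\,d\lambda=-\varepsilon g(\bar s)$ and $\bar s^2=\hat g(\bar s)+O(|\bar s|^3)$. This proves the $R$-component of (5.5).

For the first component, (4.1) gives $h((1-\bar s)\mu)=(1-a)h(\mu)+O(a\|H\|^2)$, and $\|H\|\le C\rho$. □

Put

$$B=\varepsilon\|b(\mu)\|,\qquad\nu=\frac{b(\mu)}{\|b(\mu)\|},\qquad A=\frac{\|H\|}{\omega^2B}.$$

Here $\omega>0$ by Lemma 4.1(b). Roughly, $A$ is the step size at which the second term of (5.5) uses up the whole decrease $a\|H\|$.

**Lemma 5.3.** *For large $k$, the sequence $\mu_k$ decreases, and*

$$\omega\ge c\pi^{p-1},\qquad\theta=\omega(1+o(\omega)),\qquad\rho=o(\omega),\qquad A\le C\pi,\qquad cA\le\alpha=o(1).$$

*Proof.* Let $a\le c_1\min\{1,\|H\|/(\varepsilon\theta^2)\}$ with $c_1$ small, where the minimum is $1$ if $\theta=0$. Then (5.5) gives $\|H(z+a\Delta z)\|\le(1-a/2)\|H\|$, so $a$ passes (4.2). Therefore

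$$\alpha\ge c\min\{1,\rho\sqrt\kappa/\theta^2\}.\tag{5.9}$$

Since $h$ is $C^2$, we have $0\le\omega-\theta=1-\chi(\mu)\le C\mu$. If $\omega\le\sqrt\rho$, then (5.9) gives $\alpha\ge c$, and Lemma 4.1(b) gives $\omega_+\ge c$. Otherwise the same lemma gives $\omega_+\ge c\sqrt\rho$. As $\mu_+\le2\mu$, we conclude that $\omega\ge c\sqrt\rho$ for large $k$. Hence $\rho=o(\omega)$ and $\mu=o(\omega^2)$. In particular, $\theta=\omega(1+o(\omega))>0$, so $\mu_k$ and $\pi_k$ decrease.

Suppose that $\omega\le c_2\pi^{p-1}$, where $c_2\le1/2$. Then (5.9) gives $\alpha\ge c\pi$, with $c$ independent of $c_2$. If $c_2$ is small enough, (4.5) yields

$$\omega_+\ge(1-\alpha)\omega+\tfrac12\sigma\alpha^p\ge\omega.$$

If instead $\omega>c_2\pi^{p-1}$, then $\omega_+\ge\sigma c_2\pi^{p-1}/4$. Since $\pi_k$ decreases, induction gives $\omega\ge c\pi^{p-1}$. Consequently,

$$A\asymp\frac{\pi^{2p-1}\sqrt\kappa}{\omega^2}\le C\pi,\tag{5.10}$$

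and (5.9) becomes $\alpha\ge cA$. Finally, (5.4) gives $s\le C\sqrt\rho$, so $\alpha=s/\theta\le C\sqrt\pi\to0$. □

If $a=\alpha$ or $0<a\le A$, then $a=o(1)$ and $\varepsilon(a\theta)^2\le C\|H\|$. Uniformly for these steps, (5.5) and Lemma 5.3 give

$$\frac{H(z+a\Delta z)}{\|H\|}=(1-a)\frac H{\|H\|}+\frac{a^2}A\big(1+o(\omega)\big)\nu+o(a\omega),\tag{5.11}$$

where the factor $1+o(\omega)$ is a scalar. We also have $\|\nu_+-\nu\|\le Cs\varepsilon=o(\alpha\omega)$.

The next lemma shows that the residual lines up with $\nu$.

**Lemma 5.4.** *Let $\ell=\langle H,\nu\rangle/\|H\|$. Then $\ell=1-o(\omega)$ and $\alpha\asymp A$.*

*Proof.* Put $\Lambda=\langle H,\nu\rangle$. By (5.11) and $\alpha\ge cA$,

$$\Lambda_+\ge(1-\alpha)\Lambda+c\alpha\|H\|.$$

So $\Lambda$ is eventually positive by Lemma 4.1(c). Since $\|H_+\|\le\|H\|$, we get $\ell_+\ge(1-\alpha)\ell+c\alpha$. Lemma 4.1(a) then gives $\ell\ge c$ for large $k$.

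The inner product of (5.11) with $H/\|H\|$ yields

$$\sqrt{1-\tau}=\frac{\|H_+\|}{\|H\|}\ge1-\alpha+\frac{\alpha^2}A\big(1+o(\omega)\big)\ell-o(\alpha\omega).\tag{5.12}$$

The left side is at most $1$, so $\alpha\le CA$. The same inequality gives $\sqrt{1-\tau}\ge1-\alpha+c\alpha$.

Let $D=\|H-\Lambda\nu\|$. By (5.11),

$$D_+\le(1-\alpha)D+o(\alpha\omega)\|H\|.$$

If $\tau\ge\alpha\omega$, then $\kappa_+\le\kappa$, so $f_+\omega_+\ge(1-\tau)f\omega$. If $\tau<\alpha\omega$, then (4.5) gives $\omega_+\ge(1-\alpha)\omega/(1-\alpha\omega)$, so $f_+\omega_+\ge(1-\alpha)f\omega$. In both cases,

$$\sqrt{f_+\omega_+}\ge(1-\alpha+c\alpha)\sqrt{f\omega}.$$

Thus $Z=D/\sqrt{f\omega}$ satisfies $Z_+\le(1-c\alpha)Z+o(\alpha)$. Since $\sum\alpha_k=\infty$, we have $Z\to0$. Finally, $1-\ell\le1-\ell^2=Z^2\omega$. □

It remains to show that backtracking does not reduce the step size too early.

**Lemma 5.5.** *For large $k$, $A\ge c\pi$.*

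*Proof.* Put $A^\sharp=A\exp(-t\omega/16)$, and let $a_k$ be the largest power of $\delta$ not exceeding $A_k^\sharp$. Then $a_k\asymp A_k$.

*Part 1: the change of $A^\sharp$.* Let $m=\max\{0,1-\alpha/A\}$. Lemma 5.4 and (5.12) give

$$\|H_+\|/\|H\|\ge1-\alpha m-o(\alpha\omega),\qquad\tau\le2\alpha m+o(\alpha\omega).$$

From $\kappa_+\ge\kappa(1-\tau)(1+s)$ and $s=\alpha\omega(1+o(1))$, we get

$$\frac{\omega_+}\omega-1\le\frac{2\alpha m}\omega-\kappa\alpha+o(\alpha).$$

Lemma 5.2 gives $\log(B_+/B)=-t\alpha\omega+o(\alpha)$. Using $\log(\omega_+/\omega)\le\omega_+/\omega-1$ and $t\omega+2\kappa\ge t$, we obtain

$$\begin{aligned}\log\frac{A_+^\sharp}{A^\sharp}&\ge-\alpha m+t\alpha\omega-\Big(2+\frac{t\omega}{16}\Big)\Big(\frac{\omega_+}\omega-1\Big)-o(\alpha)\\&\ge\alpha\Big(\frac t2-\frac{8m}\omega\Big).\end{aligned}\tag{5.13}$$

*Part 2: the case $A\le c_3\pi$, with $c_3$ small.* By (5.11),

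$$\frac{\|H(z+a_k\Delta z)\|}{\|H\|}\le1-a_k\big(1-\exp(-t\omega/16)\big)+o(a_k\omega)\le1-\frac{t\,a_k\omega}{32}.$$

So $a_k$ passes (4.2) provided that $\sigma a_k^{p-1}\le t\omega/32$. For $p>1$, this holds because $a_k^{p-1}\le Cc_3^{p-1}\omega$. For $p=1$, (5.10) gives $\sqrt\kappa\le Cc_3$. Then $\omega\ge1/2$, and the condition follows from $\sigma\le t/64$.

Hence $\alpha\ge a_k$, and

$$m\le\log(A/a_k)=\log(A^\sharp/a_k)+t\omega/16.$$

Since $p\le2$, we also have $8\alpha\le Cc_3\pi\le\omega$. Now (5.13) gives

$$\log\frac{A_+^\sharp}{a_k}\ge\Big(1-\frac{8\alpha}\omega\Big)\log\frac{A^\sharp}{a_k}\ge0.$$

Therefore $a_{k+1}\ge a_k$.

*Part 3: the case $A>c_3\pi$.* Since $\alpha/\omega\le C\pi^{2-p}\le C$, (5.13) gives $A_+^\sharp\ge cA^\sharp$. So $a_{k+1}\ge c\pi_k$.

As $\pi_k$ decreases, Parts 2 and 3 show by induction that $a_k/\pi_k$ is bounded away from zero. □

**Theorem 5.3.** *Let $t<1/2$ and let Assumption 5.1 hold. Then, with $\beta$ given by (1.2),*

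$$\operatorname{dist}(w^k,\mathcal S)\asymp k^{-t\beta},\qquad\|H_k\|\asymp k^{-\beta/2},\qquad\mu_k\asymp k^{-\beta},\qquad\alpha_k\asymp k^{-1/p}$$

*for all large $k$.*

*Proof.* Lemmas 5.3–5.5 give $\alpha\asymp A\asymp\pi$. By (5.10), $\omega^2\asymp\pi^{2p-2}\sqrt\kappa$. Since $\omega\ge c\pi^{p-1}$ and $\kappa\le1$, it follows that $\kappa\asymp1$ and $\omega\asymp\pi^{p-1}$.

Hence $s\asymp\pi^p=\mu^{1/\beta}$, and $\mu_+=(1-s)\mu$ gives

$$\mu_{k+1}^{-1/\beta}-\mu_k^{-1/\beta}\asymp1.$$

Thus $\mu_k\asymp k^{-\beta}$ and $\alpha_k\asymp k^{-1/p}$. Since $\kappa\asymp1$, we have $\|H_k\|\asymp\sqrt{\mu_k}$. Theorem 5.1 and Lemma 5.2 give $\operatorname{dist}(w^k,\mathcal S)\asymp\mu_k^t$. □

### 5.3. Linear convergence for $t=1/2$

**Theorem 5.4.** *Let $t=1/2$, let Assumption 5.1 hold and let $\mathcal S=\{w^*\}$. Then $\inf_k\alpha_k>0$. Consequently, $f_k\to0$ Q-linearly and $z^k\to(0,w^*)$ R-linearly.*

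*Proof.* Here $w^k\to w^*$ and $L=\{0\}$. Hence $\|w-w^*\|\le C\varepsilon$ and $\|\Delta w\|\le C(\|H\|+|\theta|\varepsilon)$.

Expand $G$ to first order at $(\varepsilon,\mu,w)$. For a trial step $a$, the remainder is $O(a^2\theta^2\varepsilon^2+a^2\|H\|^2)$. Treating $h$ as in Lemma 5.2, we obtain, uniformly in $a\in(0,1]$,

$$H(z+a\Delta z)=(1-a)H+\hat g(a\theta)\,\varepsilon\,(b^*+o(1))+o(a\|H\|).\tag{5.14}$$

Put

$$X=\frac{\|H\|}{\varepsilon\|b^*\|}\asymp\sqrt\kappa,\qquad Y=\frac{\langle H,b^*\rangle}{\varepsilon\|b^*\|^2}\le X.$$

By (5.14), there is $\bar a>0$ with the following property for large $k$. Every $a\le\min\{\bar a,3X/4\}$ satisfies $\|H(z+a\Delta z)\|\le(1-a/8)\|H\|$ and passes (4.2). In particular, $\alpha\ge cX$.

If $\kappa\ge1/2$, then $\alpha\ge c$. Otherwise $\omega\ge1/2$. In both cases Lemma 4.1(b) gives $\omega_+\ge c$, so $\theta\ge c$ for large $k$. Since $\hat g(s)\ge s^2$ on $[0,1]$, (5.14) yields

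$$\sqrt{1-s}\;Y_+\ge(1-\alpha)Y+(1-o(1))\theta^2\alpha^2.\tag{5.15}$$

Together with $\alpha\ge cX$, this shows that Lemma 4.1(c) applies to $\langle H,b^*\rangle$. So $Y_{k_0}>0$ for some large $k_0$.

Fix a small power $a$ of $\delta$ with $a\le\min\{\bar a,3Y_{k_0}/4\}$. We show by induction that $Y_k\ge4a/3$, which implies $\alpha_k\ge a$.

- If $\theta\ge0.9$, the right side of (5.15) is at least $\frac43a(1-0.4\alpha)$, while $\sqrt{1-s}\le1-0.45\alpha$. Hence $Y_+\ge4a/3$.
- If $\theta<0.9$, then $\kappa\ge1/20$, so $\alpha\ge c$ and $Y_+\ge c$. These constants do not depend on $a$. Hence $Y_+\ge4a/3$ if $a$ was chosen small enough.

Thus $f_{k+1}\le(1-\sigma a^p)f_k$ for $k\ge k_0$. The last assertion follows from $\|w-w^*\|\le C\sqrt\mu$ and $\mu\le\|H\|$. □

## 6. Examples

The rates in this section are consequences of the theorems, with $h(\mu)=\exp(\mu)-1$. No computations are reported.

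**Example 6.1.** Let $\mathcal K=\mathcal K^3$ and $F(x)=(x_1-1,0,0)$. The solutions form the disc $x_1=1$, $\|\bar x\|\le1$, $y=0$, and $w^*=(\mathbf e,0)$. Near $w^*$, the residual $R(0,w)=(y-F(x),2y)$ is affine. So Assumption 5.1 holds, and Theorem 5.3 gives Table 1.

**Table 1.** Exact order of $\operatorname{dist}(w^k,\mathcal S)$ in Example 6.1.

| $t$ | Armijo test ($p=1$) | Test of [4] ($p=2$) |
|---|---|---|
| $1/6$ | $k^{-1/2}$ | $k^{-3/4}$ |
| $1/4$ | $k^{-1}$ | $k^{-3/2}$ |
| $1/3$ | $k^{-2}$ | $k^{-3}$ |

**Example 6.2.** Let $F(x)=x-\mathbf e$. This map is strongly monotone, and the unique solution $(\mathbf e,0)$ satisfies Assumption 5.1. Table 1 applies unchanged. For $t=1/2$, Theorems 5.2 and 5.4 show that the convergence is linear and not superlinear.

The test problems in [4, Examples 6.1 and 6.3] are monotone and have $F(0)\ne0$. Theorem 5.2 excludes superlinear convergence on them as well.

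## 7. Concluding remarks

On monotone solvable problems with $F(0)\neq0$, the exponents $t\le1/2$ that give bounded iterates in [4] also rule out superlinear convergence. For $t<1/2$, the method selects the least-norm solution, at a rate that is at best polynomial. Under Assumption 5.1, an accuracy that takes $N$ iterations with the Armijo test takes on the order of $N^{2/3}$ iterations with the quadratic test.

The lower bounds allow unbounded solution sets, but the matching upper bound does not. Indeed, under Assumption 5.1, a recession direction of $\mathcal S$ lies in $\mathcal K\times\mathcal K$ and is orthogonal to both $(x^*,y^*)$ and $(y^*,x^*)$, so it is zero. We have not determined the exact rate when Assumption 5.1 fails, or when $t=1/2$ and the solutions are not isolated.
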